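# A SHORT PROOF OF THE LAW OF THE ITERATED LOGARITHM AND RELATED ASYMPTOTICS FOR RANK NEAREST NEIGHBOR ESTIMATORS OF CONDITIONAL DENSITY AND MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g_x$ be the conditional density of $Y$ given $X=x$. Mehra, Ramakrishnaiah and Sashikala (2000) stated a pointwise law of the iterated logarithm and a uniform almost sure rate for rank nearest neighbor estimators of $g_x$ and its derivatives. We give a short proof, for smooth densities and kernels and interior $x$, under a weaker lower bound on the bandwidths and with no moment condition. Asymptotic normality and the results on a well separated, nondegenerate conditional mode follow. The proof conditions on the covariates and bounds suprema by the fundamental theorem of calculus. It uses no oscillation theorem, strong approximation or chaining, and it proves the iterated logarithm law for kernel sums instead of quoting it. The printed theorem needs corrections to two constants and a remainder. Its exact limit also needs a regularity condition on the bandwidths, which the original proof uses tacitly. We assume a weaker one and show that it cannot be omitted.

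*Key words and phrases*: Conditional density, conditional mode, rank nearest neighbor estimators, law of the iterated logarithm, uniform strong convergence, Sobolev inequality.

## 1. Introduction

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of an absolutely continuous random vector $(X,Y)$ in the plane. Write $F$ for the distribution function of $X$ and $F_n$ for its empirical version. Write $g_x$ for the conditional density of $Y$ given $X=x$, and $M(x)$ for its mode.

Nearest neighbor estimation of conditional functionals was developed in general form by Stone (1977). Neighborhoods defined through $F_n$ were studied by Yang (1981) and Stute (1984b) for regression, and by Horváth and Yandell (1988) for conditional distribution functions. Samanta and Thavaneswaran (1990) estimated $M(x)$ with Nadaraya–Watson weights. Mehra, Ramakrishnaiah and Sashikala (2000), cited below as MRS, introduced the rank nearest neighbor (RNN) estimators

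$$g_{nx}^{(j)}(y)=\frac1{na_nh_n^{1+j}t_n(x)}\sum_{i=1}^n k_1\Big(\frac{F_n(x)-F_n(X_i)}{a_n}\Big)\,k_2^{(j)}\Big(\frac{y-Y_i}{h_n}\Big) \tag{1.1}$$

of $g_x^{(j)}(y)$, $j\ge0$. Here $k_1,k_2$ are kernels, $a_n,h_n$ are bandwidths, and $t_n(x)=(na_n)^{-1}\sum_{i\le n}k_1((F_n(x)-F_n(X_i))/a_n)$. The mode is estimated by a measurable maximizer $M_n(x)$ of $g_{nx}=g_{nx}^{(0)}$.

The main theorem of MRS gives a law of the iterated logarithm (LIL) and a uniform rate for (1.1). Their proof expands $k_1$ to second order and controls the remainders by the oscillation theorems of Stute (1982, 1984a). The LIL comes from a bivariate extension of a theorem of Hall (1981), quoted from a technical report, whose hypotheses require a long covariance calculation. The uniform rate requires truncation and a covering argument.

Once the ranks have been removed, one can also appeal to general theory. Arcones (1997) and Einmahl and Mason (1997) prove LILs for triangular arrays and local empirical processes. Giné and Guillou (2002) and Einmahl and Mason (2005) obtain uniform rates from Talagrand's inequality and entropy bounds. That route moves the work into the theorems quoted. For the LIL for the unconditional mode, see Mokkadem and Pelletier (2003).

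Our aim is a direct proof, based on two observations.

1. Given the $X_i$, the estimator is a sum of independent terms whose weights are a rearrangement of fixed numbers. Its conditional mean is therefore essentially a Riemann sum, and only $n+1$ weight vectors occur as $x$ varies.
2. The derivative of a kernel sum with respect to a log-bandwidth, or to $y$, is again a kernel sum. Bounding the supremum of its *exponential* by an integral therefore reduces each maximal inequality to one bound on a moment generating function. The exact LIL constant survives this step.

The conditional independence is the one used by Bhattacharya (1974) for induced order statistics, and viewing rank smoothers as linear functions of these statistics goes back to Yang (1981). The integral bound is the one-dimensional Sobolev inequality, familiar from Gallagher's (1967) proof of the large sieve. The blocking in the LIL is classical. The passage from density to mode is Parzen's (1962) argument, as in MRS.

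Section 2 gives the assumptions, the tools and the results, and lists the corrections to the printed statements. Section 3 contains the proofs. Section 4 explains why the corrections are needed.

## 2. Assumptions and preliminaries

The variables $U_i=F(X_i)$ are uniform on $(0,1)$. Let $q(v,\cdot)$ be the conditional density of $Y_1$ given $U_1=v$, so that $g_x(z)=q(F(x),z)$. Put $q_\ell=\partial_z^\ell q$. Throughout, $C\subset\mathbb R$ is compact and $\log_2n=\log\log n$. Labels A.I–A.IV refer to the assumptions of MRS.

ASSUMPTIONS. Fix $j\ge0$.

**B.I.** The functions $q_0,\dots,q_{j+2}$, $\partial_vq_j$ and $\partial_v^2q_j$ exist and are bounded and continuous

- (i) near the given point $(F(x),y)$, where $0<F(x)<1$; or
- (ii) on $J\times\mathbb R$, where $J$ is open and $F(C)\subset J\subset(0,1)$.

**B.II.** The kernels $k_1\in C^1(\mathbb R)$ and $k_2\in C^{j+1}(\mathbb R)$ are symmetric, vanish outside $[-1,1]$ and have integral one.

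**B.III.** The bandwidths are positive, and

- (i) $a_n,h_n\to0$ and $na_n\min(a_n,h_n)/(\log n)^2\to\infty$;
- (ii) $na_n^5h_n^{1+2j}=O(1)$ and $na_nh_n^{5+2j}=O(1)$;
- (iii) either both sequences are nonincreasing, or $a_m/a_n$ and $h_m/h_n$ stay between two positive constants for $n\le m\le2n$.

**B.IV** (for the mode only). B.I(ii) and B.II hold for $j=0,1,2$, B.III(i) holds, B.III(ii) holds for $j=1$, and $na_nh_n^5/\log n\to\infty$. Also $\inf_{x\in C}|g_x^{(2)}(M(x))|>0$. Finally, for each $\varepsilon>0$ there is $\delta>0$ such that $g_x(M(x))-g_x(y)>\delta$ whenever $x\in C$ and $|y-M(x)|>\varepsilon$.

Besides the Borel–Cantelli lemmas and Doob's maximal inequality, we quote two classical facts. First, $\Delta_n=\sup|F_n-F|$ satisfies

$$\Delta_n=O\big((\log_2n/n)^{1/2}\big)\ \text{a.s.},\qquad \Delta_n=O_p(n^{-1/2}) \tag{2.1}$$

(Chung (1949); Dvoretzky *et al.* (1956)). Second, let $W$ be a finite sum of independent centered variables, each bounded in absolute value by $b$. If $\operatorname{Var}W>0$, the Berry–Esseen theorem (Feller (1971), Section XVI.5) gives

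$$\sup_t\big|P(W\le t\sqrt{\operatorname{Var}W})-\Phi(t)\big|\le c_0b/\sqrt{\operatorname{Var}W}, \tag{2.2}$$

where $\Phi$ is the standard normal distribution function and $c_0$ is absolute. The remaining tools are elementary.

PROPOSITION 2.1. (i) *For a sum $W$ as above, $Ee^W\le\exp(\frac12e^b\operatorname{Var}W)$.*

(ii) *Let $Q$ be a product of two closed unit intervals, let $G,\partial_1G,\partial_2G,\partial_1\partial_2G$ be continuous on $Q$, and let $0<\varepsilon\le1$. Then, summing over the four choices of signs,*

$$\sup_Qe^G\le\varepsilon^{-2}\sum_{\pm,\pm}\int_Q\exp\{(1\pm\varepsilon\partial_1)(1\pm\varepsilon\partial_2)G\}.$$

(iii) *If $G\in C^1(\mathbb R)$ and $G(-\infty)=0$, then $\sup\cosh G\le1+\int(G'^2+\cosh2G-1)$.*

PROOF. (i) Apply $e^z\le1+z+\frac12z^2e^{|z|}$ to each summand and multiply the expectations.

(ii) For a function of one variable on a unit interval,

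$$\sup e^G\le\int e^G(1+|G'|)\le\varepsilon^{-1}\int\big(e^{G+\varepsilon G'}+e^{G-\varepsilon G'}\big),$$

since $1+|t|\le\varepsilon^{-1}e^{\varepsilon|t|}$. Use this in each variable in turn.

(iii) Integrate $|(\cosh G)'|\le G'^2+\sinh^2G\le G'^2+\cosh2G-1$. □

**Main results.** Put

$$\kappa_{nj}=(na_nh_n^{1+2j})^{-1/2},\qquad \tau^*_{nj}=\kappa_{nj}\sqrt{2\log_2n},\qquad \tau_{nj}=\kappa_{nj}\sqrt{\log n},$$

and $\sigma_{xj}(y)=\|k_1\|_2\|k_2^{(j)}\|_2\sqrt{g_x(y)}$. With $u=F(x)$, define the nonrandom bias and its coefficients by

$$B_n(x,y)=\iint k_1(t)k_2(s)\{q_j(u-a_nt,y-h_ns)-q_j(u,y)\}\,ds\,dt,$$

$$c_{xj}(y)=\tfrac12\partial_v^2q_j(u,y)\int t^2k_1(t)\,dt,\qquad c^*_{xj}(y)=\tfrac12g_x^{(j+2)}(y)\int s^2k_2(s)\,ds.$$

THEOREM 2.1. *Assume* B.II *and* B.III(i).

(i) *Under* B.I(i) *and* B.III(iii), *almost surely*

$$g_{nx}^{(j)}(y)-g_x^{(j)}(y)=\sigma_{xj}(y)\tau^*_{nj}I_n+B_n(x,y)+o(\tau^*_{nj}), \tag{2.3}$$

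*where $\limsup_n\pm I_n=1$ and*

$$B_n(x,y)=c_{xj}(y)a_n^2+c^*_{xj}(y)h_n^2+o(a_n^2+h_n^2). \tag{2.4}$$

*Without* B.III(iii), *the same holds with $1\le\limsup_n\pm I_n\le\sqrt3$.*

(ii) *Under* B.I(ii), *almost surely*

$$\sup_{x\in C,\,y\in\mathbb R}|g_{nx}^{(j)}(y)-g_x^{(j)}(y)|=O(\tau_{nj}+a_n^2+h_n^2).$$

*If* B.III(ii) *also holds, this is $O(\tau_{nj})$.*

Condition B.III(ii) says exactly that $a_n^2+h_n^2=O(\kappa_{nj})$. Part (i) therefore has the following consequence.

COROLLARY 2.1. *Under* B.I(i), B.II *and* B.III(i)–(iii),

$$\limsup_n\pm\{g_{nx}^{(j)}(y)-g_x^{(j)}(y)\}/\tau^*_{nj}=\sigma_{xj}(y)\quad\text{a.s.}$$

THEOREM 2.2. *Assume* B.IV, *and put $\sigma_x^*=\sigma_{x1}(M(x))/|g_x^{(2)}(M(x))|$.*

(i) *If* B.III(iii) *holds, then $\limsup_n\pm\{M_n(x)-M(x)\}/\tau^*_{n1}=\sigma_x^*$ a.s. for each $x\in C$.*

(ii) *Almost surely, $\sup_{x\in C}|M_n(x)-M(x)|=O(\tau_{n1})$.*

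THEOREM 2.3. (i) *Assume* B.I(i), B.II *and* B.III(i), (ii). *If $b_{xj}(y)=\lim_n\kappa_{nj}^{-1}\{c_{xj}(y)a_n^2+c^*_{xj}(y)h_n^2\}$ exists, then*

$$\kappa_{nj}^{-1}\{g_{nx}^{(j)}(y)-g_x^{(j)}(y)\}\to_{\mathcal L}N\big(b_{xj}(y),\sigma_{xj}^2(y)\big).$$

(ii) *Assume* B.IV. *If $x\in C$ and $b_{x1}(M(x))$ exists, then*

$$\kappa_{n1}^{-1}\{M_n(x)-M(x)\}\to_{\mathcal L}N\big(b_{x1}(M(x))/|g_x^{(2)}(M(x))|,\ \sigma_x^{*2}\big).$$

*Remark 2.1.* All bandwidth rates allowed by MRS are covered. Their A.III(i) and (iii) give $h_n=O(a_n)$ and, eventually, $na_n^2h_n\ge1$ and $na_nh_n^2\ge1$. Multiplying the last two inequalities yields $na_nh_n\ge n^{1/3}$, so B.III(i) holds. Condition B.III(ii) is their A.III(ii), and B.II is weaker than A.II. We do not use their moment condition, their lower bound on the density $f$ of $X$, or A.IV. In the pointwise statements about the mode one may take $C=\{x\}$.

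*Remark 2.2.* Read literally, Theorem 2.1 of MRS is false. The statement above makes the following repairs, which are discussed in Section 4.

- (a) Their $\tau_{nj}^*$ lacks the factor $\sqrt2$, which does appear in their Corollary 2.1 and equation (3.19). Their formula for $c_{xj}$ is also incorrect.
- (b) They absorb the remainder of (2.4) into $o(\tau_{nj}^*)$. This is valid when $a_n^2+h_n^2=O(\tau^*_{nj})$, which covers A.III(ii) and their optimal bandwidths, but not in general.
- (c) B.I makes explicit the smoothness in $x$, the restriction to interior points and, for part (ii), the uniform bounds. MRS use these in their expansion (3.18) and in their proof of part (ii).
- (d) Just before their (3.19), MRS use that $a_m/a_n$ and $h_m/h_n$ tend to one as $n\to\infty$ and $m/n\to1$. This is not among their assumptions. Condition B.III(iii) is weaker.

We have also corrected the sign of the limiting mean in Theorem 2.3(ii).

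## 3. Proofs

Write $K=k_1$, $L=k_2^{(j)}$, $u=F(x)$ and $\sigma=\sigma_{xj}(y)$. We abbreviate $a_n,h_n$ to $a,h$, except where $a,h$ are free arguments of the sum $S_n$ below. Estimates are for large $n$, and $c$ denotes nonrandom constants. Under B.I(ii) the estimates are uniform in $x\in C$ and $y\in\mathbb R$. Set

$$r_i=F_n(x)-F_n(X_i),\qquad Z_i(y)=L\Big(\frac{y-Y_i}h\Big)-\int L\Big(\frac{y-z}h\Big)q(U_i,z)\,dz,$$

$$T_n(x,y)=\frac1{\sqrt{nah}}\sum_{i=1}^nK\Big(\frac{r_i}a\Big)Z_i(y),\qquad S_n(a,h)=\frac1{\sqrt{ah}}\sum_{i=1}^nK\Big(\frac{u-U_i}a\Big)Z_i(y).$$

Let $P_X$ and $E_X$ denote probability and expectation given the whole sequence $(X_i)$. Under $P_X$ the $Z_i$ are independent and centered. By Fubini's theorem, an almost sure statement may be proved under $P_X$ for almost every sequence. We discard the null set of sequences that have ties or violate the first part of (2.1). Then, using B.III(i),

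$$|r_i-(u-U_i)|\le2\Delta_n,\qquad \Delta_n^2/a^2=o(1/\log n). \tag{3.1}$$

In some order, the $r_i$ are the multiples of $1/n$ from $F_n(x)-1$ to $F_n(x)-1/n$. Since $F_n(x)$ stays away from $0$ and $1$, each multiple of $1/n$ in $[-2a,2a]$ occurs exactly once.

Call $i$ *active* if $|r_i|\le2a$. There are at most $5na$ active indices. By (3.1), only they contribute to $T_n$ or $S_n(a_n,h_n)$, and they satisfy $|U_i-u|\le3a$. Hence, for active $i$,

$$|Z_i(y)|\le c,\qquad E_XZ_i(y)^2\le h\int L(s)^2q(U_i,y-hs)\,ds\le ch. \tag{3.2}$$

LEMMA 3.1. *Under* B.II, B.III(i) *and either form of* B.I, *almost surely $t_n(x)=1+O(1/(na))$ and*

$$g_{nx}^{(j)}(y)-g_x^{(j)}(y)=\kappa_{nj}\frac{T_n(x,y)}{t_n(x)}+B_n(x,y)+O\Big(\Delta_n+\frac1{na}\Big).$$

*The last term is $o(\tau^*_{nj})$ a.s. and $o_p(\kappa_{nj})$. Moreover* (2.4) *holds at each point considered, and under* B.I(ii) *we have $B_n=O(a^2+h^2)$ uniformly.*

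PROOF. If $\psi$ is Lipschitz and vanishes outside $[-1,1]$, then $(na)^{-1}\sum_i\psi(r_i/a)$ is a Riemann sum of mesh $1/(na)$. It differs from $\int\psi$ by at most $c\operatorname{Lip}(\psi)/(na)$. Taking $\psi=K$ gives the claim about $t_n$.

Let $p(v)=\int k_2(s)q_j(v,y-hs)\,ds$. Integrating by parts $j$ times gives $E_XL((y-Y_i)/h)=h^{1+j}p(U_i)$ for active $i$. Thus

$$t_n(x)g_{nx}^{(j)}(y)=\kappa_{nj}T_n(x,y)+\frac1{na}\sum_iK(r_i/a)p(U_i).$$

Both $p$ and $p'$ are bounded by a constant on $[u-3a,u+3a]$. By (3.1), replacing $p(U_i)$ with $p(u-r_i)$ changes the last term by $O(\Delta_n)$. The result is the Riemann sum for $\psi(t)=K(t)p(u-at)$, whose integral is $g_x^{(j)}(y)+B_n(x,y)$. Division by $t_n(x)$ gives the expansion. The orders of its last term follow from (2.1), because $n^{-1/2}$ and $1/(na)$ are both $o(\kappa_{nj})$.

Finally, split the difference in the definition of $B_n$ at $q_j(u,y-hs)$, and expand each part to second order in the variable that changes. The linear terms integrate to zero by symmetry of the kernels. Continuity of $\partial_v^2q_j$ and $q_{j+2}$ gives (2.4), and their boundedness gives the uniform estimate. □

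LEMMA 3.2. *Under* B.I(i), B.II *and* B.III(i), *$R_n:=T_n(x,y)-n^{-1/2}S_n(a_n,h_n)\to0$ a.s.*

PROOF. By (3.1), the weights $K(r_i/a)$ and $K((u-U_i)/a)$ differ by at most $c\Delta_n/a$. Summing (3.2) over the active indices gives

$$E_XR_n^2\le c\Delta_n^2/a^2=o(1/\log n).$$

Fix $\varepsilon>0$. The sum $W=\pm3\varepsilon^{-1}(\log n)R_n$ has conditional variance $o(\log n)$, and its summands are $O(\log n/\sqrt{nah})=o(1)$. Proposition 2.1(i) yields

$$P_X(\pm R_n>\varepsilon)\le n^{-3}E_Xe^W\le n^{-3+o(1)},$$

which is summable. □

PROOF OF THEOREM 2.1. *Part* (i). Unconditionally, $S_n(a,h)$ is a sum of $n$ i.i.d. centered variables. They are bounded by $c/\sqrt{ah}$, and as $a,h\to0$ their variance is

$$\iint K(t)^2L(s)^2q(u-at,y-hs)\,ds\,dt+O(h)\ \longrightarrow\ \|K\|_2^2\|L\|_2^2\,q(u,y). \tag{3.3}$$

These facts hold for any continuous $K,L$ vanishing outside $[-1,1]$. For our kernels the limit is $\sigma^2$. Put

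$$\Lambda=\limsup_n\frac{S_n(a_n,h_n)}{\sqrt{2n\log_2n}}.$$

*Upper bound.* Fix $\bar\sigma>\sigma$, $\rho>1$ and $1<\theta\le2$. Regard $S_n(a,h)$ as a function of $(\log a,\log h)$, with partial derivatives $\partial_1,\partial_2$. Let $\dot K(t)=-\frac12K(t)-tK'(t)$, and define $\dot L$ likewise. Then

$$a\frac{\partial}{\partial a}\{a^{-1/2}K(z/a)\}=a^{-1/2}\dot K(z/a),$$

and similarly for $L$. Consequently $(1\pm\varepsilon\partial_1)(1\pm\varepsilon\partial_2)S_n$ is just the sum $S_n$ formed with the kernels $K\pm\varepsilon\dot K$ and $L\pm\varepsilon\dot L$. Fix $\varepsilon\in(0,1]$ so small that the limit in (3.3) is below $\bar\sigma^2$ for all four pairs.

Consider the block $\theta^{k-1}<n\le\theta^k$. To each $n$ in it attach the unit square with lower left corner $(\lfloor\log a_n\rfloor,\lfloor\log h_n\rfloor)$. Let $N_k$ be the number of distinct squares obtained, and put

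$$m=\lfloor\theta^k\rfloor,\qquad\lambda=\bar\sigma^{-1}(2\rho\,\theta^{-k}\log k)^{1/2}.$$

By B.III(i), the quantities $a$, $h$ and $\lambda/\sqrt{ah}$ tend to zero uniformly on these squares as $k\to\infty$. For such a square $Q$, apply Proposition 2.1(ii) to $G=\lambda S_m$. Bound the expectation of each integrand by Proposition 2.1(i) and (3.3). For large $k$ this gives

$$E\sup_Qe^{\lambda S_m}\le4\varepsilon^{-2}\exp(\tfrac12\lambda^2\theta^k\bar\sigma^2)=4\varepsilon^{-2}k^\rho.$$

The sequence $\sup_Qe^{\lambda S_n}$, $n\ge1$, is an integrable supremum of submartingales, hence a submartingale. Doob's inequality gives

$$P\Big(\max_{n\le m}\sup_Q\lambda S_n\ge2\rho\log k\Big)\le4\varepsilon^{-2}k^{-\rho}. \tag{3.4}$$

Here $2\rho\lambda^{-1}\log k=\bar\sigma(2\rho\theta^k\log k)^{1/2}$. Within the block, $\theta^k<\theta n$ and $\log k\sim\log_2n$. Hence $\Lambda\le\bar\sigma\sqrt{\rho\theta}$ a.s., provided that $\sum_kN_kk^{-\rho}<\infty$.

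Since eventually $1/n\le a_n,h_n\le1$, we always have $N_k=O(k^2)$. So any $\rho>3$ is admissible.

Under B.III(iii) we have $N_1+\dots+N_k=O(k)$. Indeed, bounded ratios give $N_k=O(1)$, while for monotone bandwidths the corner moves only $O(k)$ times up to $n=\theta^k$. By partial summation, any $\rho>1$ is then admissible.

Letting $\bar\sigma$, $\theta$ and $\rho$ decrease to their limits, we obtain $\Lambda\le\sqrt3\,\sigma$ a.s. in general and $\Lambda\le\sigma$ a.s. under B.III(iii).

*Lower bound.* Suppose $\sigma>0$. Fix $0<\rho<1$ and let $n_k=(k!)^3$, so that $\log_2n_k\sim\log k$. Write $S_{n_k}(a_{n_k},h_{n_k})=D_k+W_k$, where $D_k$ contains the first $n_{k-1}$ summands. Chebyshev's inequality gives $P(|D_k|>\sqrt{n_k})=O(k^{-3})$. So a.s. $|D_k|\le\sqrt{n_k}$ eventually.

The $W_k$ are independent and $\operatorname{Var}W_k\sim\sigma^2n_k$. For $W_k$ the error in (2.2) is $O((n_ka_{n_k}h_{n_k})^{-1/2})=o(1/\log n_k)=o(1/k)$. Therefore

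$$P\big(W_k>\sigma\sqrt{2\rho n_k\log k}\big)=k^{-\rho+o(1)}+o(1/k). \tag{3.5}$$

These probabilities have an infinite sum, so $\Lambda\ge\sigma\sqrt\rho$ a.s. Let $\rho\uparrow1$.

Both bounds also apply to $-S_n$. If $\sigma>0$, take $I_n=S_n(a_n,h_n)/(\sigma\sqrt{2n\log_2n})$, and (2.3) follows from Lemmas 3.1 and 3.2. If $\sigma=0$, the upper bound gives $S_n(a_n,h_n)=o(\sqrt{n\log_2n})$, and (2.3) holds with $I_n=(-1)^n$.

*Part* (ii). We work under $P_X$. Fix $x\in C$, and put $G(y)=\sqrt{\log n}\,T_n(x,y)$ and $V(y)=E_XG(y)^2$. By dominated convergence, $G\in C^1(\mathbb R)$ and $G(-\infty)=0$. Bounding variances by second moments and integrating in $y$ gives

$$\int E_XZ_i(y)^2dy\le h\|L\|_2^2,\qquad\int E_XZ_i'(y)^2dy\le h^{-1}\|L'\|_2^2.$$

Summing these bounds and (3.2) over the active indices, we find

$$\sup V\le c\log n,\qquad\int V\le c\log n,\qquad\int E_XG'^2\le ch^{-2}\log n.$$

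The summands of $G$ are uniformly $o(1)$. Proposition 2.1(i) thus gives

$$E_X\cosh2G-1\le e^{3V}-1\le3Ve^{3V}.$$

By Proposition 2.1(iii) and $h\ge1/n$, there is a constant $A$ such that

$$E_X\sup_y\cosh G(y)\le1+ch^{-2}\log n+3cn^{3c}\log n\le n^A.$$

Markov's inequality now yields

$$P_X\Big(\sup_y|T_n(x,y)|>(A+3)\sqrt{\log n}\Big)\le2n^{-3}.$$

The function $T_n(x,\cdot)$ depends on $x$ only through $F_n(x)$, which takes at most $n+1$ values. A union bound and the Borel–Cantelli lemma give $\sup_{x\in C,y}|T_n(x,y)|=O(\sqrt{\log n})$ a.s. Lemma 3.1 finishes the proof. □

PROOF OF THEOREM 2.2. By Theorem 2.1(ii), $g_{nx}\to g_x$ and $g_{nx}^{(2)}\to g_x^{(2)}$ a.s., uniformly on $C\times\mathbb R$. Since

$$0\le g_x(M(x))-g_x(M_n(x))\le2\sup_y|g_{nx}(y)-g_x(y)|,$$

the last condition in B.IV gives $\sup_C|M_n-M|\to0$ a.s. For some $\xi_n$ between $M(x)$ and $M_n(x)$,

$$0=g_{nx}^{(1)}(M_n(x))=g_{nx}^{(1)}(M(x))+\{M_n(x)-M(x)\}g_{nx}^{(2)}(\xi_n).$$

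As $q_3$ is bounded, $g_{nx}^{(2)}(\xi_n)\to g_x^{(2)}(M(x))$ uniformly on $C$. This limit is negative and bounded away from zero, and $g_x^{(1)}(M(x))=0$. Thus a.s., uniformly on $C$,

$$M_n(x)-M(x)=(1+o(1))\,\frac{g_{nx}^{(1)}(M(x))-g_x^{(1)}(M(x))}{|g_x^{(2)}(M(x))|}. \tag{3.6}$$

Now apply Corollary 2.1 and Theorem 2.1(ii) with $j=1$. □

PROOF OF THEOREM 2.3. By (3.3) and (2.2), $n^{-1/2}S_n(a_n,h_n)\to_{\mathcal L}N(0,\sigma^2)$. When $\sigma=0$, (3.3) alone gives this. Part (i) follows from Lemmas 3.1 and 3.2, since B.III(ii) makes the remainder in (2.4) $o(\kappa_{nj})$. Part (ii) then follows from (3.6). □

## 4. Concluding remarks

We return to the four items of Remark 2.2. Nothing in this section is used in the proofs above.

(a) *The constants.* When $\sigma>0$, Theorem 2.1 shows that the printed normalization gives $\limsup\pm I_n=\sqrt2$. For the bias, suppose that $f$ is positive and continuously differentiable near $x$. The chain rule gives

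$$\partial_v^2q_j=f^{-3}\big(f\,\partial_x^2g_x^{(j)}-f'\,\partial_xg_x^{(j)}\big).$$

MRS have $f^{-3}\partial_x^2g_x^{(j)}$ in its place. That expression changes when $X$ is rescaled, whereas the estimator does not.

(b) *The remainder.* Let $Y$ be independent of $X$, with standard normal density $\varphi$. Take $k_2\ge0$ and $a_n=h_n=1/\log n$, which A.III(i) and (iii) allow. Then $c_{xj}=0$. If $\varphi^{(j+4)}(y)\ne0$, the difference $B_n-c^*_{xj}h_n^2$ has exact order $h_n^4$, so it is not $o(\tau^*_{nj})$.

On the other hand, if $q_j$ is $C^3$ near $(u,y)$, Taylor's formula makes the remainder in (2.4) $O(a_n^3+h_n^3)$. The printed remainder then follows from (2.3) whenever $a_n^3+h_n^3=o(\tau^*_{nj})$.

(c) *Smoothness.* Some regularity in $x$ is indispensable, since $g_x$ can be altered at one $x$ without changing the law of the data. Bounds that are only local in $y$ cannot give part (ii), since $g_{nx}^{(j)}$ is bounded while a smooth $g_x^{(j)}$ need not be. If $F(x)$ is $0$ or $1$, the window is one-sided and the linear term of the bias no longer cancels.

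(d) *Regularity of the bandwidths.* Let $X,Y$ be as in (b), let $0<F(x)<1$, and let $k_1$ be smooth and vanish on $[-\frac12,\frac12]$. Put $\gamma=1/(4+2j)$, $n_k=(k!)^3$ and $h_n=n^{-\gamma}$. Define

$$a_n=2^\ell n_k^{-\gamma}\quad\text{if } n=n_k+\ell,\ 1\le\ell\le k,\qquad a_n=h_n\quad\text{otherwise}.$$

Then $h_n\le a_n=n^{-\gamma+o(1)}$, so all of A.III holds.

For $n=n_k+\ell$, let $W_{k\ell}$ be the part of $S_n(a_n,h_n)$ with $n_{k-1}<i\le n_k$. By Chebyshev's inequality, the remaining part exceeds $\sqrt{n_k}$ in absolute value with probability $O(k^{-3})$. This is summable over all pairs $\ell\le k$.

Only observations with $a_n/2<|u-U_i|<a_n$ contribute to $W_{k\ell}$. Distinct $W_{k\ell}$ therefore involve disjoint sets of the $Y_i$, and they are independent under $P_X$. Their conditional variances are

$$h_n^{-1}\operatorname{Var}L\Big(\frac{y-Y}{h_n}\Big)\cdot a_n^{-1}\sum_{n_{k-1}<i\le n_k}K\Big(\frac{u-U_i}{a_n}\Big)^2.$$

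The second factor has mean asymptotic to $n_k\|K\|_2^2$ and variance $O(n_k^{5/4})$. By Chebyshev's inequality and the Borel–Cantelli lemma, the conditional variances are a.s. asymptotic to $\sigma^2n_k$, uniformly in $\ell$. As in (3.5), now with Berry–Esseen error $O(n_k^{-1/4})$,

$$P_X\big(W_{k\ell}>\sigma\sqrt{2\rho n_k\log k}\big)=k^{-\rho+o(1)}$$

for each $\rho>0$, uniformly in $\ell$. The sum over all pairs $\ell\le k$ diverges when $\rho<2$. Hence $\limsup I_n\ge\sqrt2$ a.s., even with the corrected normalization. Conditions on the size of the bandwidths such as A.III therefore do not suffice for the exact LIL.
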